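# Time-Distributed Model Predictive Control with a Uniform Geometric Rate using a Scheduled Primal-Dual Gradient Optimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Time-distributed Optimization (TDO), a Model Predictive Control (MPC) law is implemented with a fixed number of optimizer iterations per sample. Existing analyses of primal-dual gradient optimizers handle state constraints by a regularization $\epsilon$, which biases the solution and makes the iteration bound grow like $1/\epsilon$, or $1/\sqrt\epsilon$ with acceleration. For linear-quadratic MPC with polyhedral constraints and LQR terminal conditions, this paper reduces that growth to $\log(1/\epsilon)$. The optimizer takes primal-dual gradient steps according to a fixed schedule and needs no constraint qualification. Its iteration count is polynomial in the problem size and in a bound, assumed known, on a condition number of the constraint matrix. On any bounded part of the feasible set, boundary included, a sufficiently large number $\ell$ of iterations gives exponential stability and a deviation from ideal MPC that is exponentially small in $\ell$. An example shows that constant-step iterations can violate the constraints by order $1/\ell$, and by order $1/\ell^2$ when momentum is added.**

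***Index Terms*— Predictive control, Optimization algorithms, Input-to-state stability, Real-time systems**

## I. Introduction

Model Predictive Control (MPC) enforces constraints by solving an Optimal Control Problem (OCP) online [1]. When the sampling period is too short for this, Time-distributed Optimization (TDO) [2] applies only $\ell$ solver iterations to a stored estimate. The solver then becomes part of the closed loop, and one must determine how large $\ell$ has to be.

For input constraints alone, the answer is given in [3]. Skibik and Nicotra [4] treat state constraints with a primal-dual gradient method whose dual variable is regularized by $\epsilon>0$. Their main result is an Input-to-State Stability (ISS) gain of the form $b\rho^\ell/(1-\rho^\ell)$, followed by a small-gain condition. The error is measured from the regularized solution, which can differ from the true one by order $\epsilon$, and $1-\rho=O(\epsilon)$. Belgioioso et al. [5] use accelerated dual ascent and obtain ISS with order $1/\sqrt\epsilon$ iterations. The certificates based on constraint tightening in [6] are also polynomial in the inverse tolerance.

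Geometric rates are available under additional conditions. The framework of [2] assumes strong regularity, and the ADMM scheme of [7] projects exactly onto the state-constrained set in every iteration. Dual gradient methods converge linearly for each fixed problem [8], but Section V shows that the rate need not be uniform in the state. Relaxed barrier schemes are stable with any number of iterations [9], although they solve a relaxed OCP.

This paper improves the ISS theorem of [4] and its closed-loop corollary, under the same assumptions on the MPC problem. We move the regularization to the primal variable and vary it, together with the two step sizes, according to a fixed schedule. The results are as follows.

1. The ISS gain keeps the form $b\rho^\ell/(1-\rho^\ell)$, with relative bias $\epsilon$ at feasible states. Now $b$ is independent of $\epsilon$, and $1-\rho$ is of order $1/\log(1/\epsilon)$. Moreover, $O(\log(1/\epsilon))$ iterations make both gain and bias $O(\epsilon)$ (Theorems 1 and 2).
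2. With enough iterations, any bounded part of the feasible set is stabilized from a cold start, and the trajectory is exponentially close in $\ell$ to that of ideal MPC (Theorem 3). An exponentially small tightening gives exact constraint satisfaction in the absence of disturbances (Corollary 1).
3. A change of optimizer is necessary, since neither the iteration of [4] nor its accelerated version attains such a rate (Proposition 1).

The schedule adapts the scaling idea of Edmonds and Karp [10]. Complexity bounds that depend only on the constraint matrix go back to Tardos [11], whose argument that large multipliers identify active constraints reappears in Lemma 3. Her method was extended to quadratic programs in [12]. The closest first-order result is that of Cole et al. [13], who treat linear programs by adaptive variable fixing. See also [14] for minimum-norm problems with exact least-squares steps. To our knowledge, a uniform geometric rate for degenerate quadratic programs has not previously been obtained with a fixed schedule of gradient steps.

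Our comparison concerns such gradient methods, and not interior-point or active-set methods, which solve linear systems online. Our constants involve a condition number that can be large and does not appear in [4], [5]. The improvement is therefore in the dependence on accuracy for a given MPC problem. Exact arithmetic is assumed.

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_Q^2=x^TQx$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and $[\cdot]_+$ is the componentwise positive part. For an index set $I$, $E_I$ and $c_I$ collect the corresponding rows.

## II. Problem Setting

We study the system

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\tag{1}$$

which must be steered to the origin subject to $x_k\in\mathcal X$ and $u_k\in\mathcal U$.

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal U$ are closed convex polyhedra with the origin in their interiors.*

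The OCP at state $x$ is

$$\begin{aligned}\min_\mu\quad&\tfrac12\|\xi_N\|_P^2+\tfrac12\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\mu_i\|_R^2\big)\\ \text{s.t.}\quad&\xi_{i+1}=A\xi_i+B\mu_i,\quad \xi_i\in\mathcal X,\quad\mu_i\in\mathcal U,\quad 0\le i<N,\\&\xi_0=x,\quad\xi_N\in\mathcal X_N.\end{aligned}\tag{2}$$

**Assumption 2.** *$(A,B)$ is stabilizable, $R\succ0$, $Q\succeq0$, and $(A,Q)$ is observable.*

**Assumption 3.** *$P$ is the stabilizing solution of the discrete Riccati equation, with LQR gain $K$. The polyhedron $\mathcal X_N\subseteq\mathcal X$ has the origin in its interior, is invariant under $A_K=A-BK$, and satisfies $-K\mathcal X_N\subseteq\mathcal U$.*

These assumptions hold throughout. Let $\Gamma$ be the polyhedron of states for which (2) is feasible. The coupled plant and optimizer are

$$\begin{aligned}z_k&=\mathcal T^M(z_{k-1},x_k),\\u_k&=\Pi_{\mathcal U}(-Kx_k+\Xi z_k),\\x_{k+1}&=Ax_k+Bu_k+v_k.\end{aligned}\tag{3}$$

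Here $z_k$ is a primal estimate, $v_k$ is a disturbance, and $\mathcal T^M$ denotes $M$ rounds of the optimizer at a fixed state. The map $\mathcal T$ and the matrix $\Xi$ are defined next.

## III. Optimization Strategy

### A. Closed-Loop Paradigm

As in [4], we use the Closed-Loop Paradigm [15]. Put $\Sigma=R+B^TPB$ and $\mu_i=-K\xi_i+\Sigma^{-1/2}\omega_i$. The cost becomes $\frac12\|x\|_P^2+\frac12\|\omega\|^2$, so (2) is equivalent to

$$\min_{\omega\in\mathbb R^\nu}\ \tfrac12\|\omega\|^2\quad\text{s.t.}\quad E\omega\le d-Fx,\tag{4}$$

where $\nu=Nm$ and $E$ has $q$ rows. We scale the inequalities so that $\|E\|\le1$. For $x\in\Gamma$, let $S(x)$ be the solution of (4). The ideal input is $-Kx+\Xi S(x)$, with $\Xi=\Sigma^{-1/2}[\,I_m\ 0\ \cdots\ 0\,]$. Assumption 3 gives $S=0$ on $\mathcal X_N$.

Fix a Hoffman-type constant [16], namely any $\chi\ge1$ such that

$$\|v\|\le\chi\|E_I^Tv\|\quad\text{for all }v,\text{ whenever the rows of }E_I\text{ are linearly independent}.\tag{5}$$

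Such a number exists for every $E$, so (5) is not a constraint qualification. It does not depend on $x$ or $d$. Set $b=\chi\|F\|$.

Define

$$\mathcal P(c)=\{w:Ew\le c\},\qquad\mathcal P_I(c)=\{w\in\mathcal P(c):E_Iw=c_I\},\qquad W(c)=\Pi_{\mathcal P(c)}(0),$$

so that $S(x)=W(d-Fx)$. We call $\lambda$ a *multiplier for $(y,c)$* if $w=y-E^T\lambda$ satisfies

$$\lambda\ge0,\qquad Ew\le c,\qquad\lambda^T(c-Ew)=0.\tag{6}$$

In that case $w=\Pi_{\mathcal P(c)}(y)$. Since the constraints are affine, multipliers exist whenever $\mathcal P(c)\neq\emptyset$. They are exactly the minimizers over $\lambda\ge0$ of

$$\phi(\lambda)=\tfrac12\|y-E^T\lambda\|^2+c^T\lambda.$$

### B. Optimization Algorithm

Given $(y,c)$ and $\lambda^0\ge0$, one primal-dual iteration is

$$w^j=y-E^T\lambda^j,\qquad\lambda^{j+1}=[\lambda^j+Ew^j-c]_+.\tag{7}$$

For $j\ge1$, define the shifted right-hand side

$$c^j=c+(\lambda^j-\lambda^{j-1})+E(w^j-w^{j-1}).\tag{8}$$

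A *block* performs $J$ iterations and returns $\mathcal B(y,c,\lambda^0)=(w^J,\lambda^J,c^J)$.

Choose an integer $L\ge1$, put $\epsilon=2^{-L}$, and take an integer

$$J\ge40\chi^2\Theta,\qquad\Theta=\min\{25\nu\chi,\ L+1\}.\tag{9}$$

In particular, $J=\lceil1000\nu\chi^3\rceil$ works for every $\epsilon$. One *round* $\mathcal T(z,x)$ consists of the following steps.

1. *Initialization.* Set $h=d-Fx$ and $(w_{-1},\lambda_{-1},c_{-1})=(z,0,h)$.
2. *Scaling.* For $s=0,\dots,L$, set $t_s=2^s\epsilon$, $y_s=(1-t_s)w_{s-1}$, and
$$(w_s,\lambda_s,c_s)=\mathcal B(y_s,\ c_{s-1},\ 2\lambda_{s-1}).$$
3. *Polishing.* For $s=L+1,\dots,2L$, set $(w_s,\lambda_s,c_s)=\mathcal B(0,h,\lambda_{s-1})$. Return $w_{2L}$.

The number of iterations per sample is

$$\ell=MJ(2L+1).\tag{10}$$

**Remark 1.** *With $\pi=\lambda/t_s$, scaling stage $s$ is alternating gradient descent-ascent on the regularized Lagrangian*

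$$\tfrac12\|w\|^2+\frac{1-t_s}{2t_s}\|w-w_{s-1}\|^2+\pi^T(Ew-c_{s-1}),$$

*with primal step $t_s$ and dual step $1/t_s$. Doubling $\lambda$ carries $\pi$ unchanged into the next stage. Decoupling the two step sizes was proposed as future work in [4].*

### C. Convergence Analysis

We begin with two standard tools and include their proofs to fix the constants. The first combines polyhedral Lipschitz continuity [17] with the proximity argument of [18].

**Lemma 1.** *The following hold.*

1) *If $\mathcal P_I(c)$ and $\mathcal P_I(c')$ are nonempty, then*
$$\|\Pi_{\mathcal P_I(c)}(y)-\Pi_{\mathcal P_I(c')}(y')\|\le\|y-y'\|+\chi\|c-c'\|.$$
*In particular, $W$ is $\chi$-Lipschitz on its domain and $S$ is $b$-Lipschitz on $\Gamma$.*

2) *If $\lambda$ is a multiplier for $(y,c)$, then for every $y'$ there is a multiplier $\lambda'$ for $(y',c)$ with $\|\lambda'-\lambda\|\le\chi\|y'-y\|$.*

*Proof:* 1) Projections are nonexpansive, so we may take $y'=y$. For $I'\supseteq I$, let $\mathcal C_{I'}$ be the set of $c$ such that $w=y-E^T\lambda\in\mathcal P_{I'}(c)$ for some $\lambda$ supported on $I'$ and nonnegative on $I'\setminus I$. This set is a polyhedron, and on it $w=\Pi_{\mathcal P_I(c)}(y)$.

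By the optimality conditions, the sets $\mathcal C_{I'}$ cover the convex set $\{c:\mathcal P_I(c)\ne\emptyset\}$. After subdividing the segment $[c,c']$, we may thus assume $c,c'\in\mathcal C_{I'}$. Let $I''$ index a basis of the rows of $E_{I'}$. Then $w-w'=E_{I''}^Tv$ for some $v$, and (5) gives

$$\|w-w'\|^2=v^T(c-c')_{I''}\le\chi\|w-w'\|\,\|c-c'\|.$$

2) Let $\lambda'$ be the multiplier for $(y',c)$ nearest to $\lambda$, and put $p=\lambda'-\lambda$. Let $\mathcal C$ be the cone of vectors $v$ that vanish where $p$ does and satisfy $v_ip_i\ge0$ for all $i$.

Suppose that $0\ne v\in\mathcal C$ and $E^Tv=0$. Scale $v$ so that $|v_i|\le|p_i|$. Both $\lambda+v$ and $\lambda'-v$ are then nonnegative. Optimality of $\lambda$ gives $c^Tv\ge0$, and optimality of $\lambda'$ gives $c^Tv\le0$. Hence $\lambda'-v$ is a multiplier for $(y',c)$ nearer to $\lambda$, a contradiction.

The polyhedron $\{v\in\mathcal C:E^Tv=E^Tp\}$ is therefore bounded. It contains $p$, and each of its vertices is supported on independent rows of $E$. Thus $\|p\|\le\chi\|E^Tp\|$. Finally, $\|E^Tp\|\le\|y'-y\|$ because $y\mapsto y-\Pi_{\mathcal P(c)}(y)$ is nonexpansive. ∎

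The second tool is a discrete form of the regularizing effect of gradient flows [19]. It does not require $\mathcal P(c)\neq\emptyset$.

**Lemma 2.** *Consider (7) with $J\ge2$, and let $r_j=\|\lambda^j-\lambda^{j-1}\|$.*

1) *For every $j\ge1$, $\lambda^j$ is a multiplier for $(y,c^j)$, and $\|c^j-c\|\le r_j\le r_1$.*

2) *If $\bar\lambda$ is a multiplier for $(y,\bar c)$, then*
$$r_J\le\frac2J\|\lambda^0-\bar\lambda\|+2\|c-\bar c\|.$$

3) *For such a $\bar\lambda$, if $\bar c=c$, then $\|\lambda^J-\lambda^0\|\le2\|\lambda^0-\bar\lambda\|$. If instead $\lambda^0=\bar\lambda$, then $r_1\le\|c-\bar c\|$.*

*Proof:* The map $\lambda\mapsto[\lambda-EE^T\lambda+Ey-c]_+$ is nonexpansive in $\lambda$ and in $c$, and its fixed points are the multipliers for $(y,c)$. This proves 3) and shows that $r_j$ is nonincreasing.

With $p=\lambda^{j-1}+Ew^{j-1}-c$, we have $\lambda^j=[p]_+$ and $c^j-Ew^j=[-p]_+$, which gives (6). Also, $c^j-c=(I_q-EE^T)(\lambda^j-\lambda^{j-1})$. This proves 1).

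For 2), note that (7) is projected gradient descent on the convex function $\phi$, whose gradient is 1-Lipschitz. The standard one-step inequality [20, Lemma 2.3] states that, for all $v\ge0$,

$$\phi(\lambda^j)\le\phi(v)+\tfrac12\|\lambda^{j-1}-v\|^2-\tfrac12\|\lambda^j-v\|^2.$$

Taking $v=\lambda^{j-1}$ shows that step $j$ decreases $\phi$ by at least $r_j^2/2$. Hence $\phi(\lambda^j)\ge\phi(\lambda^J)+\frac12(J-j)r_J^2$ for $j\le J$. Taking $v=\bar\lambda$ and summing now gives

$$J\big(\phi(\lambda^J)-\phi(\bar\lambda)\big)+\tfrac14J(J-1)r_J^2\le\tfrac12\|\lambda^0-\bar\lambda\|^2-\tfrac12\|\lambda^J-\bar\lambda\|^2.$$

Optimality of $\bar\lambda$ for $(y,\bar c)$ implies $\phi(\lambda^J)-\phi(\bar\lambda)\ge-\|c-\bar c\|\,\|\lambda^J-\bar\lambda\|$. Completing the square yields

$$J(J-1)r_J^2\le2\|\lambda^0-\bar\lambda\|^2+2J^2\|c-\bar c\|^2,$$

and the claim follows from $J(J-1)\ge J^2/2$. ∎

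For the next two lemmas, fix one round $\mathcal T(z,x)$ with arbitrary $z$ and $x$, and fix any $\bar x\in\Gamma$. Write

$$\bar h=d-F\bar x,\qquad w^*=S(\bar x),\qquad\tau=\|h-\bar h\|,\qquad a=\|z-w^*\|+\epsilon\|w^*\|.$$

Since $y_L=0$, Lemma 2 gives $w_L=W(c_L)$. The scaling phase thus solves (4) exactly for a shifted right-hand side. The key estimate is that the accumulated shift does not grow with the number of stages.

**Lemma 3.** *Under (9), $\chi\|c_L-\bar h\|\le a/2+5\chi\tau$.*

*Proof:* Put $\Delta_s=w_s-w_{s-1}$, $\eta=4\chi^2/J$, and

$$\Omega=\chi\|c_0-\bar h\|+\chi\sum_{s=1}^L\|c_s-c_{s-1}\|,\qquad D=a+2\Omega.$$

It suffices to bound $\Omega$. For $0\le s\le L$, $\lambda_s$ is a multiplier for $(y_s,c_s)$, and

$$\Delta_s+t_sw_{s-1}+E^T\lambda_s=0.\tag{11}$$

*Step 1: each shift is small relative to the preceding primal move.* Zero is a multiplier for $(w^*,\bar h)$, and $\|y_0-w^*\|\le a$. By Lemma 1, $(y_0,\bar h)$ has a multiplier of norm at most $\chi a$. Lemma 2 gives $\|c_0-h\|\le2\chi a/J+2\tau$, so

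$$\chi\|c_0-\bar h\|\le\eta a/2+3\chi\tau.\tag{12}$$

For $s\ge1$, (6) shows that $2\lambda_{s-1}$ is a multiplier for $(w_{s-1}+2E^T\lambda_{s-1},c_{s-1})$. By (11) and $t_s=2t_{s-1}$,

$$w_{s-1}+2E^T\lambda_{s-1}-y_s=-(2-t_s)\Delta_{s-1}.$$

Hence $(y_s,c_{s-1})$ has a multiplier within $2\chi\|\Delta_{s-1}\|$ of $2\lambda_{s-1}$. Lemma 2 yields

$$\chi\|c_s-c_{s-1}\|\le\eta\|\Delta_{s-1}\|,\qquad\|\lambda_s-2\lambda_{s-1}\|\le4\chi\|\Delta_{s-1}\|.\tag{13}$$

*Step 2: the iterates stay near $w^*$.* For $t\in[0,1]$, the projection of $(1-t)W(c)$ onto $\mathcal P(c)$ is $W(c)$. Therefore

$$\|w_s-W(c_s)\|\le\|w_{s-1}-W(c_s)\|.$$

Since $W$ is $\chi$-Lipschitz and $w^*=W(\bar h)$, induction gives $\|w_s-W(c_s)\|\le a+\Omega$. We also have $\|W(c_s)-w^*\|\le\Omega$. Thus

$$\|w_s-w^*\|\le D\quad(-1\le s\le L),\qquad\|\Delta_s\|\le2D\quad(0\le s\le L).\tag{14}$$

*Step 3: the primal path has bounded length.* Define

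$$I_s=\{i:(\lambda_j)_i>0\text{ for all }j=s,\dots,L\},$$

and let $Z_s$ be the orthogonal projector onto $\ker E_{I_s}$. The sets $I_s$ increase with $s$. Hence $Z_s$ takes at most $\nu$ distinct nonzero values, each on an interval of stages.

If $i\notin I_s$, then $(\lambda_j)_i=0$ for some $j\in\{s,\dots,L\}$. The identity

$$\lambda_s=2^{s-j}\lambda_j-\sum_{k=s+1}^j2^{s-k}(\lambda_k-2\lambda_{k-1})$$

then gives

$$0\le(\lambda_s)_i\le\sum_{k=s+1}^L2^{s-k}\big|(\lambda_k-2\lambda_{k-1})_i\big|.$$

By (13) and (14), the part of $\lambda_s$ outside $I_s$ has norm at most $8\chi D$. The remaining part is annihilated by $Z_sE^T$. Applying $Z_s$ to (11) and using (14), we find

$$t_s\|Z_sw^*\|\le D+2D+8\chi D\le11\chi D.$$

On an interval where $Z_s$ is constant, the left side doubles at each stage. Its sum over that interval is at most twice its last value. Consequently,

$$\sum_{s=0}^Lt_s\|Z_sw^*\|\le22\nu\chi D.\tag{15}$$

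Now fix $s\ge1$ and put $I=I_{s-1}$. Complementarity gives $w_{s-1}\in\mathcal P_I(c_{s-1})$ and $w_s\in\mathcal P_I(c_s)$. Thus $w_s$ is also the projection of $y_s$ onto $\mathcal P_I(c_s)$. That projection is unchanged when a vector orthogonal to $\ker E_I$ is added to its argument, so

$$w_s=\Pi_{\mathcal P_I(c_s)}(w_{s-1}-t_sZ_{s-1}w_{s-1}).$$

Comparing with $w_{s-1}=\Pi_{\mathcal P_I(c_{s-1})}(w_{s-1})$ through Lemma 1 gives

$$\|\Delta_s\|\le2t_{s-1}\|Z_{s-1}w^*\|+t_sD+\chi\|c_s-c_{s-1}\|.$$

We sum this inequality and use (15), $\|\Delta_0\|\le2D$, $\sum_s t_s\le2$ and $\Omega\le D/2$. The result is

$$\sum_{s=0}^L\|\Delta_s\|\le44\nu\chi D+\tfrac92D\le50\nu\chi D.$$

By (14), the same sum is at most $2(L+1)D$. It is therefore at most $2\Theta D$.

*Step 4: closing the estimate.* Condition (9) gives $\eta\le1/(10\Theta)$. Combining (12), (13) and Step 3,

$$\Omega\le\frac a{20}+3\chi\tau+\frac{a+2\Omega}5.$$

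Hence $\Omega\le5a/12+5\chi\tau$. ∎

The polishing phase preserves this progress. It also takes the error down to the scale of the next smaller constraint slack.

**Lemma 4.** *Let $g=a/2+7\chi\tau$ and $\sigma=\bar h-Ew^*\ge0$. Obtain $\sigma'$ from $\sigma$ by setting all entries larger than $2g$ to zero. Under (9),*

$$\|\mathcal T(z,x)-w^*\|\le\min\big\{g,\ \ \epsilon g+4\chi\|\sigma'\|+6\chi\tau\big\}.$$

*Proof:* Polishing is an uninterrupted run of (7) with data $(0,h)$, started at a multiplier for $(0,c_L)$. For $L\le s\le2L$, Lemma 2 gives $w_s=W(c_s)$ and $\|c_s-h\|\le\|c_L-h\|$. By Lemmas 1 and 3,

$$\|w_s-w^*\|\le\chi\|c_s-\bar h\|\le g.\tag{16}$$

This is the first bound.

If $\sigma_i>2g$, then (16) gives $(c_s-Ew_s)_i>0$, and so $(\lambda_s)_i=0$. Put $c'=\bar h-\sigma'$. The vector $c'-Ew^*$ is nonnegative and vanishes on the support of $\lambda_s$. Since $E^T\lambda_s=-w_s$, it follows that $\lambda_s$ is a multiplier for $(w^*-w_s,c')$.

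By Lemma 1, $(0,c')$ has a multiplier within $\chi\|w_s-w^*\|$ of $\lambda_s$. For $s<2L$, Lemma 2 then gives

$$\|c_{s+1}-h\|\le\frac{2\chi}J\|w_s-w^*\|+2\tau+2\|\sigma'\|.$$

Using the first inequality of (16) and $J\ge4\chi^2$,

$$\|w_{s+1}-w^*\|\le\tfrac12\|w_s-w^*\|+2\chi\|\sigma'\|+3\chi\tau.$$

Iterating $L$ times proves the second bound. ∎

Define $M^*=q\log_{3/2}(18\chi\sqrt q)$.

**Theorem 1.** *Let (9) hold. For any $z\in\mathbb R^\nu$, $x\in\mathbb R^n$ and $\bar x\in\Gamma$, put $e_M=\|\mathcal T^M(z,x)-S(\bar x)\|$. For every $M\ge1$,*

$$e_M\le2^{-M}e_0+(1-2^{-M})\big(\epsilon\|S(\bar x)\|+14b\|x-\bar x\|\big).\tag{17}$$

*If $M>M^*$, then also*

$$e_M\le3\epsilon\big(e_0+\|S(\bar x)\|\big)+42b\|x-\bar x\|.\tag{18}$$

*Proof:* Lemma 4 gives

$$e_{i+1}\le g_i:=\tfrac12\big(e_i+\epsilon\|w^*\|+14\chi\tau\big).$$

Since $\chi\tau\le b\|x-\bar x\|$, this proves (17).

For (18), put $f=\epsilon(e_0+\|w^*\|)+14\chi\tau$ and suppose that $e_M>3f$. As $g_i\le(e_i+f)/2$, we must have $e_i>3f$ for all $i\le M$. Hence, for $i<M$,

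$$e_{i+1}\le g_i\le\tfrac23e_i\le e_0,\qquad\epsilon g_i+6\chi\tau\le f<\tfrac13e_{i+1}.$$

The second bound of Lemma 4 now shows that each round $i<M$ has a row $j(i)$ with

$$\frac{e_{i+1}}{6\chi\sqrt q}\le\sigma_{j(i)}\le2g_i\le\tfrac43e_i.$$

The vector $\sigma$ is the same in all rounds. If $j(i)=j(i')$ with $i<i'$, then

$$e_{i+1}\le8\chi\sqrt q\,e_{i'}\le8\chi\sqrt q\,(2/3)^{i'-i-1}e_{i+1},$$

so $i'-i+1\le\log_{3/2}(18\chi\sqrt q)$. Each of the $q$ rows is thus used in at most that many rounds. This forces $M\le M^*$, a contradiction. ∎

**Remark 2.** *Take $z=0$ and $x=\bar x$. Then (18) gives relative error $6\epsilon$ after*

$$O\big(q\nu\chi^3\log(2q\chi)\log(1/\epsilon)\big)$$

*iterations, with an absolute implied constant. This holds for every feasible right-hand side, even if the active rows are dependent or no strictly feasible point exists.*

## IV. Stability Analysis of the Coupled System

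We first bound the gain of the optimizer and then close the loop. Theorem 1 allows $x\notin\Gamma$. This matters because an inexact input can move a state on the boundary of $\Gamma$ out of the feasible set.

### A. ISS Gain of the Scheduled Primal-Dual Method

**Theorem 2.** *Let (9) hold, and let $z_k=\mathcal T^M(z_{k-1},x_k)$ for an arbitrary sequence $x_k\in\mathbb R^n$. Define $\bar x_k=\Pi_\Gamma(x_k)$, $\Delta x_k=x_{k+1}-x_k$, and*

$$e_k=z_k-S(\bar x_k),\qquad\zeta_k=\epsilon\|S(\bar x_k)\|+14b\|x_k-\bar x_k\|.$$

*The error is ISS with respect to $(\Delta x,\zeta)$, and*

$$\limsup_{k\to\infty}\|e_k\|\le\frac{b\rho^\ell}{1-\rho^\ell}\limsup_{k\to\infty}\|\Delta x_k\|+\limsup_{k\to\infty}\zeta_k,\tag{19}$$

*where $\rho=2^{-1/(J(2L+1))}$ and $L=\log_2(1/\epsilon)$. If $M>M^*$ and $\epsilon\le1/4$, then also*

$$\limsup_{k\to\infty}\|e_k\|\le12\epsilon b\limsup_{k\to\infty}\|\Delta x_k\|+12\limsup_{k\to\infty}\zeta_k.\tag{20}$$

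*Proof:* Lemma 1 and nonexpansiveness of $\Pi_\Gamma$ give

$$\|z_{k-1}-S(\bar x_k)\|\le\|e_{k-1}\|+b\|\Delta x_{k-1}\|.$$

Since $\rho^\ell=2^{-M}$, (17) yields

$$\|e_k\|\le\rho^\ell\big(\|e_{k-1}\|+b\|\Delta x_{k-1}\|\big)+(1-\rho^\ell)\zeta_k.$$

Summing the geometric series gives

$$\|e_k\|\le\rho^{\ell k}\|e_0\|+\frac{b\rho^\ell}{1-\rho^\ell}\sup_i\|\Delta x_i\|+\sup_i\zeta_i.$$

Restarting this estimate at arbitrarily late times proves (19). In the same way, (18) gives $\|e_k\|\le3\epsilon(\|e_{k-1}\|+b\|\Delta x_{k-1}\|)+3\zeta_k$. Since $1-3\epsilon\ge1/4$, (20) follows. ∎

**Remark 3.** *Fix $J=\lceil1000\nu\chi^3\rceil$ and $M=\lfloor M^*\rfloor+1$, and spend any additional iterations on $L$. By (10),*

$$\epsilon=\sqrt2\,\rho_*^\ell,\qquad\rho_*=2^{-1/(2MJ)}.\tag{21}$$

*For feasible states, both the gain and the bias in (20) then decay geometrically in $\ell$, at a rate determined by $\nu$, $q$ and $\chi$ alone.*

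### B. Stability and Constraint Satisfaction

Set $\delta=2^{-M}+\epsilon$ if $M\le M^*$, and $\delta=6\epsilon$ if $M>M^*$. In either case, Theorem 1 gives, for every $\bar x\in\Gamma$,

$$\|z_k-S(\bar x)\|\le\delta\big(\|z_{k-1}\|+\|S(\bar x)\|\big)+42b\|x_k-\bar x\|.\tag{22}$$

Let $(x_k^*,u_k^*)$ be the undisturbed trajectory of ideal MPC from $x_0$.

**Theorem 3.** *For every $r_0>0$ there are $\delta_0,C>0$ and $\varrho\in(0,1)$, independent of $J$, $L$ and $M$, with the following property. Suppose that (9) holds and*

$$\delta\le\delta_0,\qquad x_0\in\Gamma,\qquad s_0:=\|x_0\|+\|z_{-1}\|\le r_0,\qquad\bar v:=\sup_k\|v_k\|\le\delta_0.$$

*Then, for all $k\ge0$, the system (3) satisfies $u_k\in\mathcal U$ and*

$$\|x_k-x_k^*\|+\|u_k-u_k^*\|+\|z_k-S(x_k^*)\|\le C(\delta\varrho^ks_0+\bar v).\tag{23}$$

*If $\bar v=0$, then $\|x_k\|+\|z_k\|\le C\varrho^ks_0$, so the origin is exponentially stable.*

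*Proof:* Below, $C$ denotes constants that depend only on the MPC data, $\chi$ and $r_0$. We take $\delta_0\le1/2$. As $A_K$ is Schur, there are a norm $|\cdot|$ and $\varrho_0\in(0,1)$ with $|A_Kx|\le\varrho_0|x|$. Choose $r>0$ such that $\{x:|x|\le2r\}\subseteq\mathcal X_N$.

*Ideal trajectory.* Let $S_0$ be the first block of $S$. Shifting $S(x_k^*)$ and appending zero gives a feasible point at $x_{k+1}^*$. Therefore $x_k^*\in\Gamma$ for all $k$, and

$$\|S(x_{k+1}^*)\|^2\le\|S(x_k^*)\|^2-\|S_0(x_k^*)\|^2.$$

It follows that $\sum_k\|S_0(x_k^*)\|^2\le b^2\|x_0\|^2$. Stability of $A_K$ then gives $\sum_k\|x_k^*\|^2\le C\|x_0\|^2$.

Hence there is a time $T$, common to all admissible $x_0$, by which the ideal trajectory has entered $\{|x|\le r\}$. In that ball $S=0$ and $x_{k+1}^*=A_Kx_k^*$. In particular,

$$\|x_k^*\|+\|S(x_k^*)\|\le C\varrho_0^k\|x_0\|.\tag{24}$$

*Times $k\le T$.* Put $X_k=|x_k-x_k^*|$ and $Y_k=\|z_k-S(x_k^*)\|$. Since $u_k^*\in\mathcal U$, nonexpansiveness gives $\|u_k-u_k^*\|\le C(X_k+Y_k)$ for all $k$. Applying (22) along the ideal trajectory, we have $X_0=0$, $Y_0\le C\delta s_0$, and

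$$X_{k+1}\le C(X_k+Y_k+\bar v),\qquad Y_{k+1}\le\delta(Y_k+Cs_0)+CX_{k+1}.$$

As $T$ is fixed, $X_k+Y_k\le C(\delta s_0+\bar v)$ for $k\le T$.

*Times $k\ge T$.* Here $Y_k=\|z_k\|$. As long as $X_k\le r$, we have $x_k\in\mathcal X_N$, so $S(x_k)=0$ and $-Kx_k\in\mathcal U$. Thus $\|u_k+Kx_k\|\le CY_k$. Using also (22) with $\bar x=x_k$, we obtain

$$X_{k+1}\le\varrho_0X_k+C(Y_k+\bar v),\qquad Y_k\le\tfrac12Y_{k-1}\quad\text{(the latter for }k>T).$$

Fix $\varrho$ with $\max\{\varrho_0,1/2\}<\varrho<1$. Up to and including a first time at which $X_k>r$, these recursions give $X_k\le C(\delta\varrho^ks_0+\bar v)$. For small $\delta_0$ the right side is less than $r$, so no such time exists. Both recursions therefore continue indefinitely, which proves (23). The last claim follows from (23) and (24). ∎

If $\mathcal X$ is bounded, one choice of $r_0$ covers all of $\Gamma$ with $z_{-1}=0$. Since $x_k^*\in\mathcal X$, (23) also bounds the violation of the state constraints. A matching tightening removes that violation.

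**Corollary 1.** *Let (9) hold, with $\delta\le\delta_0$, $z_{-1}=0$ and $\bar v=0$. There is $C_1$, independent of $J$, $L$ and $M$, with the following property. For $0<\theta\le1/(1+C_1\delta)$, replace $d$ by $\theta d$ and $\mathcal U$ by $\theta\mathcal U$ in the controller. Then every trajectory with $x_0\in\theta\Gamma$ and $\|x_0\|\le\theta r_0$ converges exponentially and satisfies $x_k\in\mathcal X$, $u_k\in\mathcal U$ for all $k$. With the choices of Remark 3, $\ell=O(\log(1/(1-\theta)))$ iterations suffice as $\theta\to1$.*

*Proof:* All operations in (3) are positively homogeneous in $(x,z,d,\mathcal U)$. Hence $(x_k,z_k,u_k)/\theta$ is a trajectory of the untightened loop, and Theorem 3 gives $\operatorname{dist}(x_k/\theta,\mathcal X)\le C\delta r_0$. The set $\mathcal X$ is convex and contains a ball around the origin, so $x_k/\theta\in(1+C_1\delta)\mathcal X$ for a suitable $C_1$. Thus $x_k\in\mathcal X$, while $u_k\in\theta\mathcal U\subseteq\mathcal U$. The iteration count follows from $\delta=6\epsilon$ and (21). ∎

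## V. An Analytical Example

We now show that the earlier optimizers cannot attain these rates. Take $Q=I_3$, $R=1$, $N=1$, $\mathcal U=\mathbb R$, and

$$A=\begin{bmatrix}0&0&0\\1&0&0\\0&0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\0\end{bmatrix},$$

$$\mathcal X=\{x:x^{(2)}+|x^{(3)}|\le1\},\qquad\mathcal X_N=\{x\in\mathcal X:x^{(1)}\le1,\ |x^{(3)}|\le1\}.$$

Then $P=\operatorname{diag}(3/2,1,4/3)$ and $K=[\,1/2\ \ 0\ \ 0\,]$, and Assumptions 1–3 hold.

Let $x_0=(4,0,2\vartheta)\in\Gamma$, with $0\le\vartheta\le1/2$. In the coordinates $u=-Kx+\omega$ of [4], the OCP is

$$\min\ \omega^2\quad\text{s.t.}\quad\omega+1\pm\vartheta\le0.\tag{25}$$

All other rows are satisfied and do not involve $\omega$, so their multipliers remain zero when initialized at zero. The state constraint at time 1 is violated by $[\omega+1+\vartheta]_+$.

### A. Influence of the Number of Iterations with Constant Steps

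Consider step sizes $\alpha>0$ and $0<\beta\le1$, a dual regularization $\epsilon_d\in[0,1]$, and momentum coefficients $\kappa_j\in[0,1]$. With $\lambda^{-1}=\lambda^0$, let

$$\begin{aligned}\tilde\lambda^j&=\lambda^j+\kappa_j(\lambda^j-\lambda^{j-1}),\\\omega^{j+1}&=\omega^j-\alpha(2\omega^j+\tilde\lambda_+^j+\tilde\lambda_-^j),\\\lambda_\pm^{j+1}&=\big[\tilde\lambda_\pm^j+\beta(\omega^j+1\pm\vartheta-\epsilon_d\tilde\lambda_\pm^j)\big]_+.\end{aligned}\tag{26}$$

The method of [4] is the case $\kappa_j=0$ and $\alpha=\beta$. Every step size allowed there is less than 1 for this problem. As a warm start, we use the exact saddle point for $\vartheta=0$, namely $-\omega^0=\lambda^0_\pm=1/(1+\epsilon_d)$.

**Proposition 1.** *For every $\ell\ge1$, there is $\vartheta\in[0,1/2]$ such that applying $\omega^\ell$ violates the state constraint by at least $1/(4\ell^2)$. Without momentum, the choice $\vartheta=1/(2\ell)$ gives the violation*

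$$\frac{\epsilon_d}{1+\epsilon_d}+\frac1{2\ell}.$$

*Proof:* Define $a_{-1}=a_0=0$ and

$$a_{j+1}=(1-\beta\epsilon_d)\big(a_j+\kappa_j(a_j-a_{j-1})\big)+\beta\vartheta.$$

As long as $|a_j|\le1/2$, induction in (26) gives $\lambda_\pm^j=\lambda^0_\pm\pm a_j$ and $\omega^j=\omega^0$. If this lasts until $j=\ell$, the violation is $\epsilon_d/(1+\epsilon_d)+\vartheta$.

Without momentum, $0\le a_j\le j\vartheta$, which proves the second claim.

For the first claim, suppose that $\epsilon_d>1/(2\ell^2)$. Then $\vartheta=0$ gives a violation of at least $\epsilon_d/2$. Otherwise, take $\vartheta=1/(4\ell^2)$. While $|a_j|\le1/2$,

$$|a_{j+1}-a_j|\le|a_j-a_{j-1}|+\epsilon_d/2+\vartheta.$$

Induction gives $|a_j|\le j(j+1)/(4\ell^2)\le1/2$ for $j\le\ell$. ∎

The sum of the two multipliers stays constant in this proof. The conclusion is therefore unchanged if the primal step is replaced by exact minimization, as in accelerated dual ascent [5].

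**Remark 4.** *None of our proofs uses the rate in [4, Theorem 1], whose step-size range is too wide as stated. In the notation of that paper, take the scalar data $H=\epsilon=1$ and $E=2$, with the recommended step $\alpha=2/(1+\sqrt5)$. Near a saddle point at which the projections are inactive, the iteration has eigenvalues $1-\alpha\pm2\mathrm i\alpha$, whose modulus exceeds 1.*

### B. Influence of the Schedule

In the normalization (4), both nonzero rows of $E$ equal $1/\sqrt2$, so $\chi=\sqrt2$ is admissible. The slow convergence above is thus not caused by a large condition number. It arises because the optimal multipliers jump at $\vartheta=0$, while constant steps move them only at a speed of order $\vartheta$.

For small $\gamma>0$, a worst-case violation of at most $\gamma$ requires $\ell\ge1/(2\gamma)$ for the method of [4], and $\ell\ge1/(2\sqrt\gamma)$ with momentum. By Theorem 3 and Remark 3, the scheduled optimizer achieves it with $\ell=O(\log(1/\gamma))$, from the same primal warm start or from zero.

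## VI. Conclusion

For state-constrained linear MPC, scheduling the regularization and the step sizes of a primal-dual gradient optimizer reduces the dependence of the iteration count on the inverse accuracy from polynomial to logarithmic. The rate is uniform over all feasible states and needs no constraint qualification. With enough iterations, it yields exponential stability on bounded parts of the feasible set, and exact nominal constraint satisfaction after an exponentially small tightening.

The constants are conservative, and $\chi$ may be hard to compute and may grow rapidly with the horizon. Horizon-independent constants and a finite-precision analysis remain open.
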